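# How many matrix bids does a bidder need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matrix bid ranks the $m$ items of a combinatorial auction and lets the price of an item depend on the number of higher ranked items in the bundle. Goossens and Spieksma asked how to represent an arbitrary set of bids by as few mutually exclusive matrix bids as possible. We bound this number in the worst case, with negative matrix entries allowed. For arbitrary valuations and at most $\rho$ different rankings, it is $\Theta\big(2^m/(m^{3/2}\sqrt{\min\{m,\log 2\rho\}})\big)$. This gives $\Theta(2^m/m^{3/2})$ for a common ranking and $\Theta(2^m/m^2)$ for unrestricted rankings. For lists of $K\le 2^{(1-\delta)m}$ bids, with fixed $\delta>0$ and unrestricted rankings, it is $K/\log K$ up to factors polylogarithmic in $m$. It is exactly $\lceil K/2\rceil$ for $K\le m/2$, and it is $o(K)$ if and only if $K$ is superpolynomial in $m$.

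*Keywords:* Combinatorial auction; Matrix bids; Bidding languages; Lower bounds; Lattice paths

## 1. Introduction

A combinatorial auction sells a set $G$ of $m$ items to bidders who value bundles of items. The most direct way for a bidder to report preferences is a *list*: a number of distinct non-empty bundles $S$, each with a price $p(S)>0$, of which at most one may be won. This is the XOR language of Nisan [1]. We set $p(S)=0$ for unlisted bundles. A list can express any non-negative valuation, but it may need $2^m-1$ bids.

Day [2] introduced a compact alternative. A *matrix bid* consists of a ranking $i_1,\dots,i_m$ of the items and real entries $b_{tk}$, $1\le k\le t\le m$, of either sign. It offers

$$b(S)=\sum_{t:\,i_t\in S} b_{t,h_S(t)},\qquad\text{where } h_S(t)=|S\cap\{i_1,\dots,i_t\}|.$$

For example, let the items $A,B,C$ be ranked in this order, with rows $(1)$, $(0,4)$ and $(3,1,-2)$. Then $b(\{A,B\})=1+4$ and $b(\{B,C\})=0+1$.

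Not every list is a matrix bid, so a bidder may have to submit several, $b^1,\dots,b^N$, of which at most one is accepted. Put $v(S)=\max\{0,b^1(S),\dots,b^N(S)\}$. The matrix bids *represent* the list *exactly* if $v=p$. They represent it *up to free disposal* if $\bar v=\bar p$, where $\bar p(S)=\max_{T\subseteq S}p(T)$. Our upper bounds give exact representations, and our lower bounds assume only the weaker notion. All results therefore hold under either convention.

### 1.1. Motivation

Goossens and Spieksma [3] gave branch-and-price algorithms for winner determination with matrix bids. They observed that these algorithms extend to mutually exclusive matrix bids, and ended their paper by asking for representations of arbitrary sets of bids with as few matrix bids as possible. The answer limits how much their approach can gain on a general combinatorial auction.

Day and Raghavan [4] study a logical language with matrix bids as atoms and show that many types of preferences have compact expressions. Goossens et al. [5] recognize economic properties of a matrix bid, and the working paper version also considers fitting one matrix bid to given bids. For the worst case, we know only of bounds that follow directly from the basic theory. Bids on a chain of bundles fit in one matrix bid (Day [2]), so a symmetric chain decomposition [6] shows that $O(2^m/\sqrt m)$ matrix bids always suffice. Counting parameters gives the lower bound $\Omega(2^m/m^2)$. For a list of $K$ bids, the corresponding bounds are $K$ and $\Omega(K/m^2)$.

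### 1.2. Our contribution

Let $N(m,\rho)$ be the least $N$ such that every list on $m$ items can be represented by $N$ matrix bids that use at most $\rho$ different rankings. The rankings may depend on the list. After some preparation in Section 2, we prove in Section 3 that

$$N(m,\rho)=\Theta\!\left(\frac{2^m}{m^{3/2}\sqrt{\lambda}}\right),\qquad \lambda=\min\{m,\log 2\rho\},\tag{1}$$

with absolute constants. Logarithms are to base 2. Thus the parameter count is attainable up to a constant factor, but only with exponentially many rankings. Requiring a common ranking, as the dynamic program of [3, Theorem 2] does, raises the worst case by a factor $\Theta(\sqrt m)$.

Let $L(m,K)$, for $2\le K<2^m$, be the corresponding number for lists of at most $K$ bids and unrestricted rankings. Section 4 proves the following, for fixed $c\geq 1$ and $0<\delta<1$.

| Length of the list | $L(m,K)$ |
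|---|---|
| $K\le m/2$ | $\lceil K/2\rceil$ |
| $K\le m^c$ | $\Theta(K)$ |
| $K\le 2^{(1-\delta)m}$ | $\Omega(K/\log K)$ and $O(K\log^{16}m/\log K)$ |
| $2^{\delta m}\le K\le 2^{(1-\delta)m}$ | $\Theta(K/m)$ |
| $K\ge\delta2^m$ | $\Theta(K/m^2)$ |

We also show that $L(m,K)=o(K)$ whenever $K$ is superpolynomial in $m$.

Our counting arguments follow the method of Shannon [7]. The use of Hamming codes to match a counting bound goes back to Lupanov [8]. Other tools are credited where they appear.

## 2. Matrix bids and paths

We use two properties shared by both kinds of representation. First, $b^j\le\bar p$ for every $j$. Second, if $p(S)>p(T)$ for all proper subsets $T$ of a listed bundle $S$, then $b^j(S)=p(S)$ for some $j$. Notice also that restricting a representation to a subset of the items gives a representation of the restricted list. Hence $L(m,K)$ is non-decreasing in $m$.

Consider the directed graph $D$ with nodes $(t,h)$, $0\le h\le t\le m$. From each node with $t<m$, a *skip arc* leads to $(t+1,h)$ and a *take arc* leads to $(t+1,h+1)$. There are $m(m+1)$ arcs. This is a variant of the pricing graph in [3].

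Given a ranking, the bundle $S$ corresponds to the path through the nodes $(t,h_S(t))$. A *path* will always run from $(0,0)$ to the layer $t=m$. A matrix bid puts weights on the take arcs, and $b(S)$ is the weight of the path of $S$.

**Lemma 1.** *Fix a ranking. For any weights on all arcs of $D$, there is a matrix bid that offers for each non-empty bundle the weight of its path.*

**Proof.** Let $\phi(t,h)$ be the total weight of the skip arcs from $(t,h)$ to $(m,h)$. Add $\phi(y)-\phi(x)$ to the weight of each arc $(x,y)$. All skip arcs now have weight zero, and every path has lost $\phi(0,0)$. Add this amount to every take arc leaving height 0. The path of a non-empty bundle uses exactly one such arc. □

**Lemma 2.** *The bundles that maximize a matrix bid are exactly those whose paths lie in some fixed subgraph of $D$.*

**Proof.** Take the union of the maximum-weight paths. Let $\psi(x)$ be the largest weight with which node $x$ can be reached from $(0,0)$. Each arc $(x,y)$ of the union has weight $\psi(y)-\psi(x)$. Hence a path in the union has weight equal to the value of $\psi$ at its last node, which is the maximum. □

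Two bundles $S,T$ are *tangled* under a ranking if, for some $t$, we have $h_S(t)=h_T(t)$, while $S$ and $T$ differ both among the first $t$ items and among the remaining items. A family is *untangled* if no two of its members are tangled.

**Lemma 3.** *A list whose bundles are untangled under some ranking is represented exactly by one matrix bid with that ranking.*

**Proof.** Let $\mathcal F$ be the family of listed bundles and $D'$ the union of their paths. We first show that $D'$ contains no other path. Suppose that a path of $D'$ follows $S\in\mathcal F$ up to layer $t$, and that its next arc belongs to $T\in\mathcal F$. Then $h_S(t)=h_T(t)$, so $S$ and $T$ agree up to $t$ or agree after $t$. Accordingly, the path follows $T$ or $S$ up to layer $t+1$. Induction proves the claim.

Next, each $S\in\mathcal F$ has an arc that no other member uses. We may assume $|\mathcal F|\ge2$. Choose $t$ maximal such that another member $U$ agrees with $S$ on the first $t$ items. Suppose that a member $T\ne S$ uses the arc of $S$ leaving layer $t$. By maximality, $T$ differs from $S$ among the first $t$ items, so it agrees with $S$ on all later items. But then $T$ and $U$ are tangled at $t$, a contradiction.

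Give one such private arc of each $S$ the weight $p(S)$. Give the other arcs of $D'$ weight zero, and the arcs outside $D'$ weight $-\sum_Sp(S)$. Now apply Lemma 1. □

To obtain upper bounds, it therefore suffices to cover the listed bundles by few untangled families. We build these as follows.

The *spread* of a family on a ranked set is the maximum of $|h_S(t)-h_T(t)|$ over all members $S,T$ and all $t$. A family is *uniform* if its members have equal size. For disjoint sets $X,Y$, a *ladder of step $g$ on $(X,Y)$* is a sequence of one or more subsets of $X\cup Y$. Each is obtained from its predecessor by adding $g$ items of $X$ and deleting $g$ items of $Y$.

**Lemma 4.** *Let a ranking consist of consecutive segments $X,Z,Y$, and let $W_1,\dots,W_r$ be a ladder of step $g$ on $(X,Y)$. Let $\mathcal U_1,\dots,\mathcal U_r$ be untangled families on $Z$ whose union is uniform and has spread less than $g$. Then $\{W_j\cup U: 1\le j\le r,\ U\in\mathcal U_j\}$ is uniform and untangled, with spread less than $rg$.*

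**Proof.** Uniformity is clear, and members with the same $j$ are not tangled. Take $S=W_j\cup U$ and $T=W_{j'}\cup U'$ with $j<j'$.

On $X$, the difference $h_T-h_S$ rises monotonically from 0 to $(j'-j)g$, and it is zero only before the first disagreement. On $Z$, it differs from $(j'-j)g$ by less than $g$, so it is positive and less than $rg$. On $Y$, it falls monotonically from $(j'-j)g$ to 0, and it is zero only once all disagreements have been passed. □

## 3. Arbitrary valuations

In this section we prove (1). The lower bound already holds for well-behaved valuations with small integer values.

**Theorem 1.** *For $m\ge3$ and $\rho\ge1$, there is a strictly increasing submodular valuation, with integer values at most $m^2+m+1$, for which every representation with at most $\rho$ rankings has more than $2^m/(32m^{3/2}\sqrt\lambda)$ matrix bids.*

**Proof.** Let $f(k)=k(2m+1-k)$, so that $f(k+1)-f(k)=2(m-k)$. Let $\mathcal A$ be a uniformly random family of non-empty bundles. Put $p(S)=f(|S|)+1$ for $S\in\mathcal A$, and $p(S)=f(|S|)$ otherwise. Adding an item to a set of size $k$ raises $p$ by an amount within 1 of $2(m-k)$. So $p$ is strictly increasing and submodular.

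Suppose that $b^1,\dots,b^N$ represent $p$. Each function $b^j(S)-f(|S|)$ is a matrix bid with the same ranking as $b^j$, and it is at most 1. The family $\mathcal A$ consists of the bundles at which one of these functions equals 1. By Lemma 2, $\mathcal A$ is determined by the $N$ rankings and $N$ subgraphs of $D$, some possibly empty.

Fix a sequence of $N$ rankings, at most $\rho$ of them distinct, and put $a=\sqrt{m\lambda}$. Call $S$ *central* if $|h_S(t)-t/2|<a$ for all $t$ under all these rankings. If $\lambda=m$, every bundle is central. Otherwise, Hoeffding's maximal inequality bounds the fraction of non-central bundles by

$$2\rho\, e^{-2a^2/m}=(2/e^2)^\lambda<0.28.$$

Hence at least $2^{m-1}$ non-empty bundles are central.

The paths of central bundles use at most $2a+1\le3a$ nodes per layer, and thus at most $6am$ arcs. So at most $2^{6amN}$ restrictions of $\mathcal A$ to the central bundles can arise. There are at most $(m!)^N\le2^{2amN}$ sequences of rankings. The probability that $p$ has a representation of size $N$ is therefore at most $2^{8amN-2^{m-1}}$. This is less than 1 if $N\le2^m/(32am)$. □

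The matching construction needs two ingredients. The first is the covering property of Hamming codes. We apply it both to balls and to paths; for the latter, see Ramras [9].

**Lemma 5.** *For every basis $v_1,\dots,v_n$ of $\mathbb F_2^n$, at most $2^{n+1}/(n+1)$ translates of $\{0,v_1,\dots,v_n\}$ suffice to cover $\mathbb F_2^n$.*

**Proof.** Let $2^k\le n+1<2^{k+1}$. Take a linear map to $\mathbb F_2^k$ under which every non-zero vector is the image of some $v_i$. Translate by the $2^{n-k}$ elements of its kernel. □

**Lemma 6.** *If $|X|=|Y|=n\ge 1$, the subsets of $X\cup Y$ can be partitioned into at most $2\cdot4^n/\sqrt n$ ladders of step 1.*

**Proof.** By [6], the subsets of an $n$-set can be partitioned into $\binom n{\lfloor n/2\rfloor}\le2^n/\sqrt n$ chains, each growing by one item at a time. Take such chains $A_1\subset\dots\subset A_\alpha$ in $X$ and $B_1\subset\dots\subset B_\beta$ in $Y$. Grouping the sets $A_i\cup B_j$ by $i+j$ gives $\alpha+\beta-1$ ladders. Summing over all pairs of chains proves the bound. □

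**Theorem 2.** *For all $m,\rho\ge1$, the subsets of $G$ can be covered by $O(2^m/(m^{3/2}\sqrt\lambda))$ untangled families that use at most $\rho$ rankings in total.*

**Proof.** We may assume $m\ge1024$. Put

$$\sigma=\min\{\lfloor\lambda\rfloor,\lfloor m/1024\rfloor\},\qquad q=\Big\lfloor\sqrt{m/(1024\sigma)}\Big\rfloor,\qquad n=256q^2.$$

Then $q\sigma=\Theta(\sqrt{m\lambda})$. Choose disjoint $n$-sets $X_i,Y_i$ for $0\le i<\sigma$. The set $Z$ of remaining items has size at least $m/2$. By Lemma 6, the subsets of each $X_i\cup Y_i$ split into at most $4^n/(8q)$ ladders of step 1. We construct three covers and then combine them.

*The inner cover.* Apply Lemma 5 with the standard basis to the subsets of $Z$. Split the ball with centre $W$ into the three families

$$\{W\},\qquad\{W\cup\{z\}:z\in Z\setminus W\},\qquad\{W\setminus\{z\}:z\in W\}.$$

Each is uniform and untangled, with spread at most 1. There are at most $12\cdot2^{|Z|}/m$ of them.

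*The middle cover.* Split each ladder on $(X_0,Y_0)$ into its odd and even terms. Cut the results into pieces of $q$ terms, each leaving at most one shorter piece. This covers the subsets of $X_0\cup Y_0$ by at most $4^n/q+4^n/(4q)\le2\cdot4^n/q$ ladders of step 2, each with at most $q$ terms.

*The outer cover.* For $i\ge1$, cut each ladder on $(X_i,Y_i)$ into runs of $4q$ terms, leaving fewer than $4q$ terms over. Within a run, pair term $j$ with term $j+2q$ for $1\le j\le 2q$. Use the same construction for every $i$. A fraction $\pi\ge1/2$ of the subsets of $X_i\cup Y_i$ is then paired.

Let $H=\bigcup_{i\ge1}(X_i\cup Y_i)$. Partition the subsets of $H$ into cells by specifying, for each $i$, a pair or an unpaired set. A cell with $\tau$ pairs is a copy of $\mathbb F_2^\tau$. By Lemma 5 with $v_j=e_1+\dots+e_j$, it is covered by at most $2^{\tau+1}/(\tau+1)$ sequences $w,w+v_1,\dots,w+v_\tau$.

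Along such a sequence, each of the $\tau$ pairs is switched exactly once. At the switch for index $i$, the current set gains $2q$ items in one of $X_i,Y_i$ and loses $2q$ items in the other. Put the gaining part in $X$ and the losing part in $Y$. For the other indices $i\ge1$, put $X_i$ in $X$ and $Y_i$ in $Y$. The sequence is now a ladder of step $2q$ on $(X,Y)$.

For a uniformly random subset of $H$, the number $\tau$ is binomial with parameters $\sigma-1$ and $\pi$. The total number of these ladders is thus at most

$$2^{|H|}\,\mathbb E\frac2{\tau+1}=2^{|H|}\,\frac{2\,(1-(1-\pi)^\sigma)}{\pi\sigma}\le\frac{4\cdot2^{|H|}}\sigma.$$

*Combining the covers.* Choose one member of each cover. Rank the items in the order $X,X_0,Z,Y_0,Y$, using a fixed order of $G$ within each segment. At most $2^{\sigma-1}\le\rho$ rankings arise.

Lemma 4 with $g=2$ combines the inner family and the middle ladder into a uniform untangled family of spread less than $2q$. Lemma 4 with $g=2q$ combines this family with the outer ladder. The resulting untangled families cover all subsets of $G$, and there are at most $96\cdot2^m/(mq\sigma)$ of them. □

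Together with Lemma 3, the two theorems give our first main result.

**Corollary 1.** *Equation (1) holds. In particular, $O(2^m/m^2)$ matrix bids suffice for every list, and $2^{\Omega(m)}$ different rankings are needed to guarantee this.*

Notice that the cover does not depend on the prices.

## 4. Lists of a given length

From now on the rankings are unrestricted. We start with two lower bounds and then show how closely they can be met.

### 4.1. Lower bounds

Consider a bidder who needs exactly one item from each of $K$ pairs $\{x_i,y_i\}$, and exactly one $x$-item in total. Although this bidder's list is very simple, no matrix bid can carry three of its bids.

**Theorem 3.** *If $K\le m/2$, then $L(m,K)=\lceil K/2\rceil$. For every fixed $c$, if $K\le m^c$, then $L(m,K)=\Theta(K)$.*

**Proof.** Two bundles with $|S|\ge|T|$ are not tangled if $S\setminus T$ is ranked before $T\setminus S$. Hence $L(m,K)\le\lceil K/2\rceil$ for all $K$.

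For the lower bounds, let $n=\lfloor m/2\rfloor$ and take distinct items $x_i,y_i$ for $1\le i\le n$. For $P\subseteq\{1,\dots,n\}$, put

$$S_P=\{x_i:i\in P\}\cup\{y_i:i\notin P\}.$$

Let $\mathcal P$ be a family of $K$ sets of size $k$ whose pairwise intersections have size less than $k/2$. List the bundles $S_P$, $P\in\mathcal P$, at price 1. Let $b\le\bar p$ be a matrix bid, and let $\mathcal P_b=\{P\in\mathcal P:b(S_P)>0\}$. We bound $|\mathcal P_b|$.

The bundles $S_P$ with $P\in\mathcal P_b$ are untangled, by the cut-and-paste argument familiar from branching programs. Indeed, suppose that $S_P$ and $S_{P'}$ are tangled at $t$. Exchanging their parts after $t$ gives bundles $U,V$ of size $n$, each different from both originals, with

$$b(U)+b(V)=b(S_P)+b(S_{P'})>0.$$

One of them has a positive offer and must be listed. So a third member of $\mathcal P$ is contained in $P\cup P'$, contrary to the bound on intersections.

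Now let $P_1,\dots,P_r\in\mathcal P_b$, with $r\ge2$, form a sunflower: all their pairwise intersections equal one set $Q$. The sets $E_j=S_{P_j}\triangle S_Q$ are non-empty and disjoint. Let $I_j$ be the interval of those $t$ for which $E_j$ has an item of rank at most $t$ and an item of rank greater than $t$. The function $u_j=h_{S_{P_j}}-h_{S_Q}$ takes integer values in $[-k,k]$ and vanishes outside $I_j$.

If two intervals $I_j,I_{j'}$ were disjoint, then all of $E_j$, say, would precede all of $E_{j'}$. The two bundles would be tangled at the last rank in $E_j$. So the intervals intersect pairwise, and therefore have a common point $t$. Any two of the bundles differ on both sides of $t$, so the values $u_j(t)$ are distinct. Hence $r\le2k+1$.

For $k=1$ we have $u_j(t)=\pm1$, so $r\le2$. Any family of singletons is a sunflower, so $|\mathcal P_b|\le2$. Taking $K\le n$ singletons proves the first claim.

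In general, a family of more than $k!\,r^k$ sets of size $k$ contains a sunflower with $r+1$ members (Erdős and Rado [10]). Thus $|\mathcal P_b|\le k!\,(2k+1)^k$. We may take $c$ to be a positive integer and $m$ to be large. Put $k=2c+1$ and choose $\mathcal P$ greedily. Each choice excludes at most $\binom k{c+1}\binom nc$ sets, so we can make $\Omega(n^{c+1})$ choices, which is more than $m^c$. Since $|\mathcal P_b|$ is bounded in terms of $c$, the second claim follows. □

Approximation does not help with these lists. The proof assumes only that no matrix bid exceeds $\bar p$ and that each listed bundle receives some positive offer.

**Theorem 4.** *Fix $0<\delta<1$. If $K\le2^{(1-\delta)m}$, then $L(m,K)=\Omega(K/\log K)$. If $K\ge\delta2^m$, then $L(m,K)=\Theta(K/m^2)$.*

**Proof.** For the first claim we may assume that $K$ is large. Use only $n=\lceil\log K/(1-\delta)\rceil\le m$ items. There are $M\ge2^n/(n+1)$ bundles of size $\lfloor n/2\rfloor$. List any $K$ of them at price 1.

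In a representation of size $N$, every matrix bid is at most 1. The listed bundles are the bundles of size $\lfloor n/2\rfloor$ at which some matrix bid equals 1. By Lemma 2, the list is determined by $N$ rankings and $N$ subgraphs. If all these lists have representations of size $N$, then

$$(M/K)^K\le\binom MK\le\big(n!\,2^{n(n+1)}\big)^N\le2^{2n^2N}.$$

Since $\log(M/K)\ge\delta n-\log(n+1)\ge\delta n/2$, we obtain $N\ge\delta K/(4n)$.

For the second claim, the upper bound follows from Corollary 1. The lower bound follows from Theorem 1 on $\lfloor\log K\rfloor$ items. □

### 4.2. Upper bounds from shattered sets

A family *shatters* a set of items if its intersections with that set include all subsets. We use two classical results.

- A family on $m$ items that shatters no $d$-set has at most $\sum_{i<d}\binom mi\le(m+1)^{d-1}$ members (the Sauer–Shelah lemma [11]).
- Vectors of norm at most 1 in a $d$-dimensional normed space that sum to zero can be ordered so that all partial sums have norm at most $d$ (the Steinitz lemma, in the form of [12]).

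The remaining upper bounds use the same greedy step. If every family of more than $\sqrt K$ non-empty bundles contains $r$ members that are untangled under some ranking, then

$$L(m,K)\le K/r+\sqrt K.\tag{2}$$

**Theorem 5.** *For all $m,K$, we have $L(m,K)=O\big(K\sqrt{\log m/\log K}\big)$. For fixed $\delta>0$ and $K\ge2^{\delta m}$, we have $L(m,K)=O(K/m)$.*

**Proof.** Put $d=\lfloor\log K/(2\log(m+1))\rfloor$ and $r=\lfloor\sqrt d/2\rfloor$. For the first claim we may assume $r\ge2$. A family of more than $\sqrt K$ non-empty bundles has a uniform subfamily with more than $(m+1)^{d-1}$ members. This subfamily shatters a $d$-set.

Choose disjoint subsets $X,Y$ of size $2r^2$ in that set, and let $Z=G\setminus(X\cup Y)$. There are members $S_1,\dots,S_r$ whose intersections with $X\cup Y$ form a ladder of step $2r$. Their intersections with $Z$ have equal size. Hence the vectors

$$\big(\mathbf 1_{S_j}(z)-\mathbf 1_{S_1}(z)\big)_{j=2}^r,\qquad z\in Z,$$

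sum to zero. The Steinitz lemma in the maximum norm gives a ranking of $Z$ on which the spread is at most $2(r-1)$. By Lemma 4, $S_1,\dots,S_r$ are untangled. Now apply (2).

For the second claim, let $m$ be large. Fix an order of the items and cut it into $\lceil m/w\rceil$ intervals of length at most $w$. Choose the constant $w=w(\delta)$ so that $(w+1)^{\lceil m/w\rceil}\le2^{\delta m/4}$. Among any $\sqrt K$ or more bundles, at least $2^{\delta m/4}$ have the same number of items in each interval. These form a uniform family of spread at most $w$. By the Sauer–Shelah lemma, it shatters items $z_1,\dots,z_{2n}$, listed in the fixed order, with $n=\Omega(m)$.

Let $X$ and $Y$ consist of the $z_i$ with odd and even index, respectively, and let $Z$ be the other items in the fixed order. Put $g=w+2$. For $0\le j\le n/g$, choose a member $S_j$ whose shattered items are exactly the $z_{2i-1}$ with $i\le gj$ and the $z_{2i}$ with $i>gj$.

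Every $S_j$ contains one item of each pair $\{z_{2i-1},z_{2i}\}$. Deleting the shattered items therefore preserves uniformity and raises the spread by at most 1. Lemma 4 gives an untangled family of size $\Omega(m)$, and (2) completes the proof. □

Theorems 3 and 5 locate the point at which matrix bids start to save more than a constant factor.

**Corollary 2.** *Let $K=K(m)$ and $m\to\infty$. Then $L(m,K)=o(K)$ if and only if $\log K/\log m\to\infty$.*

### 4.3. A nearly tight upper bound

The square root in Theorem 5 arises because the paths are pulled apart one item at a time. We now pull them apart with blocks of items at geometrically growing scales. This requires shattering at all scales at once.

A *test* is a triple $(J,\alpha,\beta)$ with $J\subseteq G$ and integers $0\le\alpha<\beta\le|J|$. A bundle $S$ is *low* on the test if $|S\cap J|=\alpha$, and *high* if $|S\cap J|=\beta$. The test *separates* two bundles if one is low and the other is high. A family *shatters* a set of tests if every pattern of low and high occurs. The tests in a shattered set necessarily have distinct sets $J$.

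The next proof adapts the counting arguments of Pajor [13] and Alon et al. [14].

**Lemma 7.** *Let $\mathcal T_1,\dots,\mathcal T_q$ be disjoint collections of at most $Q$ tests each, where $Q\ge2$. Suppose that every two members of $\mathcal F$ are separated by some test in each collection. Let $n\ge1$ and $T=\lceil qn\log Q\rceil$. If $|\mathcal F|\ge(3Q)^{qT}$, then $\mathcal F$ shatters a set containing $n$ tests from each collection.*

**Proof.** We show by induction on $j$ that every subfamily of size at least $(3Q)^{jT}$ shatters a set of $n$ tests from each of $\mathcal T_1,\dots,\mathcal T_j$. The case $j=0$ is trivial.

A subfamily of size $z\ge2$ contains at least $z/3$ disjoint pairs. So some test in $\mathcal T_j$ has at least $z/(3Q)$ low members and at least $z/(3Q)$ high members. Splitting repeatedly in this way gives a full binary tree of depth $T$ whose leaves are families of size at least $(3Q)^{(j-1)T}$.

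By induction, each leaf shatters a set of $n$ tests from each earlier collection. There are at most $Q^{(q-1)n}$ such sets, so at least $Q^n$ leaves shatter the same set $\Sigma$. Mark these leaves.

Call $\Gamma\subseteq\mathcal T_j$ *good* at a node if the family at that node shatters $\Sigma\cup\Gamma$. We claim that each node has at least as many good sets as there are marked leaves in its subtree. At a marked leaf, the empty set is good. At an inner node, a set that is good at either child is good at the node, and it cannot contain the splitting test. A set that is good at both children remains good at the node when the splitting test is added. This proves the claim.

Thus the root has at least $Q^n$ good sets. Since $\sum_{i<n}Q^i<Q^n$, one of them has at least $n$ tests. □

**Theorem 6.** *For all $m,K$, we have $L(m,K)=O(K\log^{16}m/\log K)$.*

**Proof.** We may assume that $m$ is sufficiently large. Put $\ell=\lceil\log m\rceil$. We prove that every uniform family of size at least $2^s$, with $s\ge\ell^{16}$, has an untangled subfamily of size at least $s/\ell^{16}$. The theorem is trivial if $\log K<4\ell^{16}$. Otherwise it follows from (2) with $s=(\log K)/4$.

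*Step 1: Making the distances comparable.* On a uniform family, $|S\setminus T|$ is a metric. For $-1\le j\le\ell$, let $n_j$ be the largest number of members within distance $2^j$ of one member. Since $n_{-1}=1$ and $n_\ell\ge2^s$, some $j$ satisfies $n_{j+1}/n_j\ge2^{s/(\ell+1)}$.

Put $\Delta=2^j$. Greedy selection inside a largest ball of radius $2\Delta$ gives at least $2^{s/(\ell+1)}$ members with all mutual distances in $(\Delta,4\Delta]$. That ball has at most $(m+1)^{4\Delta}$ members, so $\Delta\ge s/(4(\ell+1)^2)$.

Keep $2^u$ of the selected members, where $u=\lfloor s/\ell^6\rfloor\ge\ell^{10}$. Then $\Delta\ge u\ell^3$. Define the integer $k$, with $0\le k<\ell$, by

$$4^ku\ell^3\le\Delta<4^{k+1}u\ell^3.$$

*Step 2: Placing the items at random.* Give the items independent uniform positions in $[0,1]$, and identify an interval with the set of items in it. For each *level* $i=0,\dots,k$, put $\theta_i=\ell4^i/\Delta$. Reserve in advance a *back pool* in $(0,\frac12)$ and a *front pool* in $(\frac12,1)$, each consisting of $3u$ intervals of length $\theta_i$. A pool has total length at most $3/\ell^2$, so all the intervals can be chosen disjoint. We show that, with probability $1-o(1)$, both of the following hold.

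(a) For any two members $S,T$, every pool of level $i$ has an interval $J$ with $\big||S\cap J|-|T\cap J|\big|\ge2^i$.

(b) There is a subfamily with at least half the members such that, for any two of them and every interval $J$ of any length $\theta$,

$$\big||S\cap J|-|T\cap J|\big|\le3\ell^2\big(1+\sqrt{\Delta\theta}\big).\tag{3}$$

For (a), fix $S$, $T$ and a pool, and condition on the positions of $T\setminus S$. Reveal which items of $S\setminus T$ lie in each interval of the pool, one interval at a time. As long as at most half of these items have appeared, the next count is binomial with variance at least $\Delta\theta_i/4=\ell4^{i-1}$. Each value then has probability $O(2^{-i}/\sqrt\ell)$. Fewer than $2^{i+1}$ values violate the inequality in (a), so it fails with conditional probability at most $1/2$.

With $z=|S\setminus T|$, the probability that more than half of these items lie in the pool is at most $2^z(3/\ell^2)^{z/2}\le2^{-3u}$. Hence the pair fails for this pool with probability at most $2\cdot2^{-3u}$. There are at most $4^u$ pairs and $2\ell$ pools, which proves (a).

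For (b), fix a member $C$. The difference $|S\cap J|-|C\cap J|$ is a sum of independent bounded variables, with mean zero and variance at most $8\Delta\theta$. By Bernstein's inequality, its absolute value exceeds $\ell^2(1+\sqrt{\Delta\theta})$ with probability $e^{-\Omega(\ell^2)}$. Take a union bound over the intervals whose endpoints are multiples of $m^{-3}$. By Markov's inequality, with probability $1-o(1)$ at least half the members obey all these bounds.

With probability $1-o(1)$, no cell of this grid contains two items. Every interval then consists of a grid interval and at most two further items, and (3) follows.

Fix positions satisfying (a) and (b), and pass to the subfamily in (b). Cut $[0,1]$ into $v=\lfloor u/\ell^2\rfloor$ equal intervals, and keep a largest class of members having the same count in each. This leaves a family $\mathcal F$ of size at least $2^{u-1}/(m+1)^v\ge2^{u/2}$. Since $\Delta/v\le8\cdot4^k\ell^5$, inequality (3) gives, for $S,T\in\mathcal F$,

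$$\big||S\cap J|-|T\cap J|\big|<\ell^52^k\qquad\text{whenever }J=[0,x].\tag{4}$$

*Step 3: Choosing the bundles.* For a pool of level $i\ge1$, call its intervals *blocks*. For a pool of level 0, let the blocks be the single items lying in its intervals. To each pool of level $i$, associate all tests $(J,\alpha,\beta)$ on its blocks with $\beta-\alpha\ge2^i$. There are at most $m^3$ tests per pool. By (a), every two members of $\mathcal F$ are separated by a test from each pool.

Put $r=\lfloor u/\ell^{10}\rfloor$ and apply Lemma 7 with $q=2(k+1)$, $Q=m^3$ and $n=r\ell^5$. Its size condition holds because $qT\log(3Q)=O(n\ell^4)=O(u/\ell)$. We obtain a shattered set of tests on $r\ell^5$ *selected* blocks from each pool.

Divide the selected blocks of each pool into $r$ batches of $\ell^5$. For $j=0,\dots,r$, choose $S_j\in\mathcal F$ with the following pattern:

- in every front pool, $S_j$ is high on the first $j$ batches and low on the others;
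- in every back pool, $S_j$ is low on the first $j$ batches and high on the others.

*Step 4: Choosing the ranking.* Let $X$ and $Y$ be the unions of the selected front and back blocks. Rank first the blocks of $X$ by increasing level, then the items outside $X\cup Y$ by position, and finally the blocks of $Y$ by decreasing level. Within a block, rank by position.

Fix $j<j'$ and write $d(J)=|S_{j'}\cap J|-|S_j\cap J|$. Every selected front block has $d\ge0$, and those of level $i$ contribute at least $\ell^52^i$ in total. The same holds for $-d$ on the selected back blocks. Also $d(G)=0$. Let $P$ be an initial segment of the ranking. We must show that $d(P)=0$ only if the two bundles agree on $P$ or agree outside $P$.

Suppose that $P\subseteq X$. If $P$ contains only blocks of level 0, which are single items, then $d(P)=0$ forces agreement on $P$. If $P$ ends in a block of level $i\ge1$, then (3) bounds the contribution of that last, possibly partial, block by $\ell^32^i$ in absolute value. Therefore

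$$d(P)\ge\ell^52^{i-1}-\ell^32^i>0.$$

The case $G\setminus P\subseteq Y$ is symmetric, since $d(P)=-d(G\setminus P)$.

In the remaining case, $P$ ends at an item outside $X\cup Y$, at some position $x$. Put $J=[0,x]$. Every selected block is contained in $J$ or disjoint from it, and

$$d(P)=d(J)+d(X\setminus J)-d(Y\cap J).$$

Both $d(X\setminus J)$ and $-d(Y\cap J)$ are non-negative. If $x\le\frac12$, then $X\setminus J=X$, and otherwise $Y\cap J=Y$. So one of these two terms is at least $\ell^52^k$, and (4) gives $d(P)>0$.

Thus $S_0,\dots,S_r$ are untangled, and $r+1\ge s/\ell^{16}$. □

## 5. Conclusion and further research

We have determined, up to a constant factor and for every number of permitted rankings, how many mutually exclusive matrix bids an arbitrary valuation may require. For lists of $K$ bids and unrestricted rankings, the guaranteed saving is a constant factor when $K$ is polynomial in $m$. It is of order $m$ when $2^{\delta m}\le K\le2^{(1-\delta)m}$, and of order $m^2$ when a constant fraction of all bundles is listed. On lists of polynomial length, the extension proposed in [3] therefore needs additional structure in the bids to reduce their number by more than a constant factor.

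These are worst-case results. We have not optimized the constants or the exponent 16, and Theorems 5 and 6 make no claim about running time. It would be useful to know how well a smallest representation of a given list can be approximated in polynomial time. The exact order of $L(m,K)$ also remains open between the polynomial and exponential ranges, and for $K=2^{m-t}$ with $t\to\infty$ and $t=o(m)$.

## References

[1] Nisan N. Bidding and allocation in combinatorial auctions. In: Proceedings of the 2nd ACM conference on electronic commerce; 2000. p. 1–12.

[2] Day RW. Expressing preferences with price-vector agents in combinatorial auctions. PhD thesis, University of Maryland; 2004.

[3] Goossens DR, Spieksma FCR. Exact algorithms for the matrix bid auction. Computers & Operations Research 2009;36:1090–109.

[4] Day RW, Raghavan S. Matrix bidding in combinatorial auctions. Operations Research 2009;57(4):916–33.

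[5] Goossens DR, Müller R, Spieksma FCR. Algorithms for recognizing economic properties in matrix bid combinatorial auctions. INFORMS Journal on Computing 2010;22(3):339–52. Working paper version: METEOR Research Memorandum 016, Maastricht University; 2007.

[6] de Bruijn NG, van Ebbenhorst Tengbergen C, Kruyswijk D. On the set of divisors of a number. Nieuw Archief voor Wiskunde 1951;23:191–3.

[7] Shannon CE. The synthesis of two-terminal switching circuits. Bell System Technical Journal 1949;28:59–98.

[8] Lupanov OB. On the synthesis of contact networks. Doklady Akademii Nauk SSSR 1958;119:23–6.

[9] Ramras M. Symmetric vertex partitions of hypercubes by isometric trees. Journal of Combinatorial Theory, Series B 1992;54:239–48.

[10] Erdős P, Rado R. Intersection theorems for systems of sets. Journal of the London Mathematical Society 1960;35:85–90.

[11] Sauer N. On the density of families of sets. Journal of Combinatorial Theory, Series A 1972;13:145–7.

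[12] Grinberg VS, Sevast'yanov SV. Value of the Steinitz constant. Functional Analysis and Its Applications 1980;14:125–6.

[13] Pajor A. Sous-espaces $\ell_1^n$ des espaces de Banach. Paris: Hermann; 1985.

[14] Alon N, Ben-David S, Cesa-Bianchi N, Haussler D. Scale-sensitive dimensions, uniform convergence, and learnability. Journal of the ACM 1997;44(4):615–31.
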